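# Iterated inverse modified differential equations: sharp stability of linear multistep discovery under retraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector field discovered with a linear multistep method (LMM) approximates the inverse modified differential equation (IMDE) of the system that produced the data. We ask what happens when each discovered system supplies the data for the next one, so that the IMDE is iterated. To an LMM of order $p$ we attach an explicit rational number $\nu\in[0,p]$. If $\nu>0$, smooth nonlinear systems remain regular for a number of generations of order $h^{-\nu}$, and a weight of order $h^\nu$ on the true data keeps them regular forever. Both exponents are sharp. If $\nu=0$, we find the exact critical weight. The exponent is at most $(p+1)/2$ for odd $p$, and it vanishes for BDF2 and BDF3, although these schemes are stable for a single discovery. When $\nu=p$, the generations converge to the solution of $\partial_\tau u=\xi_p(u\cdot\nabla)^pu$, where $\xi_p$ is the error constant. The blow-up time of this equation determines the asymptotic lifetime of the model.

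**Keywords:** discovery of dynamics, linear multistep methods, inverse modified differential equations, retraining, model collapse

## 1. Introduction

A learned dynamical system is mainly used to produce trajectories, and these may become the training data of another model. Any systematic error of the learning procedure is then passed on. In this paper we determine how the error due to time discretization propagates along such a chain of models.

We consider LMNets [11]. Given the flow $\phi_{t,f}$ of $\dot y=f(y)$ at multiples of a step $h$, one fits a network $g$ by minimizing a sampled version of

$$
\mathcal L(g;f)=\int\Big|\sum_{m=0}^M h^{-1}\alpha_m\phi_{mh,f}(x)-\sum_{m=0}^M\beta_m\,g(\phi_{mh,f}(x))\Big|^2dx. \tag{1}
$$

Keller and Du [5] developed a stability theory for this inverse problem, and Du, Gu, Yang and Zhou [4] obtained grid error estimates for networks. Zhu, Wu and Tang [14] showed that a sufficiently regular network with small loss is close to a truncation of the IMDE

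$$
f+\xi_ph^p\mathbf D^pf+\xi_{p+1}h^{p+1}\mathbf D^{p+1}f+\cdots,\qquad \mathbf Dg=g'f. \tag{2}
$$

More recently, Liu and Gu [8] proved whole-trajectory estimates without auxiliary conditions, and Lu and Tsai [9] examined how the integrator distorts a learned linear system.

All of these results concern one generation. When the learned field becomes the next target, its regularity can no longer be assumed, and a constant factor lost in each generation compounds exponentially.

Retraining has been studied for generative models, where its failure is called model collapse [12]. Bertrand et al. [1] proved local stability of parametric models when enough true data are retained. The work closest in spirit to ours is that of Khelifa, Turner and Venkataramanan [6], in which the truncation of a diffusion sampler causes drift even under exact training. Their recursion is a linear Gaussian smoothing. Ours is nonlinear, and it averages only along the orbits of a field that changes at every step. To our knowledge, iterated IMDEs have not been studied.

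We find the sharp order of the number of generations that an LMM can sustain, the amount of true data needed to sustain infinitely many, and the equation that governs the accumulated bias. The main step is a Sobolev estimate for one generation that loses no derivatives and has constant $1+\mathcal O(h^\nu)$. Its proof uses two classical ideas: the balance of accuracy against dissipation for difference schemes, due to Kreiss [7] and Thomée [13], and Carleman's matrix representation of nonlinear flows [2].

Section 2 fixes the setting. Section 3 defines the iteration and the exponent $\nu$. Section 4 contains the main results and their proofs. Section 5 applies them to standard schemes, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

Vector fields are defined on $\mathbb T^D=\mathbb R^D/(2\pi\mathbb Z)^D$, their flows are lifted to $\mathbb R^D$, and the integral (1) is taken over $\mathbb T^D$. A system on a bounded region can be put in this form by rescaling and cutting off. We use the $H^s$ norm

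$$
\|g\|_s^2=\sum_{|\gamma|\le s}\|\partial^\gamma g/\gamma!\|_{L^2}^2,
$$

so $\|\cdot\|_0$ is the $L^2$ norm. We write $\phi_t$ for $\phi_{t,f}$ when the field is clear. Constants $C,c>0$ may depend on the LMM, on $D$ and $s$, and on the stated bounds. They never depend on $h$ or on the generation.

### 2.2. Linear multistep methods

Let $\rho(\zeta)=\sum\alpha_m\zeta^m$ and $\sigma(\zeta)=\sum\beta_m\zeta^m$ be coprime real polynomials with $\rho(1)=0$ and $\rho'(1)=\sigma(1)=1$. The *symbol* of an LMM of exact order $p$ is

$$
S(z)=\frac{\rho(e^z)}{z\,\sigma(e^z)}=1+\xi_pz^p+\xi_{p+1}z^{p+1}+\cdots,\qquad \xi_p\ne0. \tag{3}
$$

It generates the coefficients in (2); see [14, proof of Lemma 2].

We assume throughout that $\sigma$ has no root on the unit circle. Otherwise $S$ has a pole on the imaginary axis, and already one generation amplifies Fourier modes without bound (see Example 1). We put

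$$
S_\infty=\max_{\theta\in\mathbb R}|S(i\theta)|\ge1 .
$$

## 3. Iterated inverse modified differential equations of LMMs

The series (2) is only formal, so we first represent it by an actual map. The argument is a standard Laurent inversion, the whole-line counterpart of the two-sided estimates in [8].

**Proposition 1.** *There are $\gamma_0>0$ and a real function $\kappa$ such that $|\kappa(t)|\le Ce^{-2\gamma_0|t|}$ and $\int\kappa(t)e^{tz}dt=S(z)$ for $|\operatorname{Re}z|\le\gamma_0$. For Lipschitz $f$, the only continuous field with zero loss is*

$$
\mathcal T_hf=\int_{\mathbb R}\kappa(t)\,f\circ\phi_{th,f}\,dt. \tag{4}
$$

*If $h\operatorname{Lip}(f)$ is small, then $\|g-\mathcal T_hf\|_0\le C\mathcal L(g;f)^{1/2}$. For $f$ in a bounded subset of $C^{p+1}$ we have, uniformly on $\mathbb T^D$,*

$$
\mathcal T_hf=f+\xi_ph^p\mathbf D^pf+\mathcal O(h^{p+1}). \tag{5}
$$

*Proof.* Near the unit circle, $1/\sigma(\zeta)=\sum_{j\in\mathbb Z}c_j\zeta^j$ with $|c_j|\le Ce^{-2\gamma_0|j|}$. The operator $\mathcal Kg=g\circ\phi_h$ is an invertible isometry in the sup-norm, so $\sigma(\mathcal K)^{-1}=\sum c_j\mathcal K^j$. Since $\sum\alpha_m=0$, zero loss means

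$$
\sigma(\mathcal K)g=\sum_m\alpha_m\int_0^mf\circ\phi_{th}\,dt .
$$

This gives (4) with $\kappa=\sum_{j,m}c_j\alpha_m\mathbf 1_{[j,j+m)}$, whose transform is $S$.

By Liouville's formula, $\|\mathcal K^j\|_{L^2\to L^2}\le e^{|j|hD\operatorname{Lip}(f)/2}$. Hence $\sigma(\mathcal K)^{-1}$ is uniformly bounded on $L^2$, which proves the loss estimate. Finally, $\int\kappa(t)t^jdt=S^{(j)}(0)$, and (5) follows by Taylor expansion in $t$. ∎

The *generations* of $f$ are defined by

$$
f_0=f,\qquad f_{n+1}=(1-\omega)\,\mathcal T_hf_n+\omega\,\mathcal T_hf+e_n, \tag{6}
$$

for as long as $f_n$ is Lipschitz. Here $e_n$ is the training error and $\omega\in[0,1]$ is the weight of the true data.

For $\omega=0$, each model sees only trajectories of its predecessor. For $\omega>0$, the new model is averaged with the one learned from true data. If $\sigma$ is a monomial, as for Euler, BDF and central differences, then (1) is an ordinary regression on $\mathcal T_hf$. In that case the average minimizes the loss on a mixture containing a fraction $\omega$ of true data, provided the evaluation points of $g$ have the same distribution in both parts.

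Suppose that $S_\infty=1$. The function $w(\theta)=1-|S(i\theta)|^2$ is then nonnegative and real analytic, and it tends to $1$ at infinity. It therefore has finitely many zeros $\theta_0=0,\theta_1,\dots$, of even orders $d_l$. Let $m_l$ be the order of the zero of $S-1$ at $i\theta_l$, with the convention $m_l=1$ if $S(i\theta_l)\neq1$. Then $m_0=p$ and $m_l\le d_l$.

**Definition 1.** The *retraining exponent* is $\nu=0$ if $S_\infty>1$, and otherwise

$$
\nu=\min_l\nu_l,\qquad \nu_l=\frac{d_l}{d_l-m_l+1}. \tag{7}
$$

Since $1\le\nu_l\le m_l$, we always have $\nu\le p$. The next statement gives the best exponent for each order.

**Proposition 2.** *The largest exponent among LMMs of order $p$ is $p$ for even $p$ and $(p+1)/2$ for odd $p$. It is attained by an explicit zero-stable method. An A-stable LMM of order two has $\nu=0$.*

*Proof.* Let $q=2\lceil p/2\rceil$. Since $d_0\ge p$ is even, we have $d_0\ge q$, and (7) gives the upper bound.

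To attain it, add $K(\zeta-1)^p$ to the polynomial $\sigma$ of the $(p+1)$-step Adams–Bashforth method, for which $\rho=\zeta^p(\zeta-1)$. For $|\theta|\le\pi$,

$$
1/S(i\theta)=1+\mathcal O(|\theta|^{p+1})+K\,i^p\theta\,(2\sin\tfrac\theta2)^{p-1}e^{-i(p+1)\theta/2},
$$

where the $\mathcal O$-term is independent of $K$. The coefficient of $K$ vanishes only at $\theta=0$, and its real part has a zero of exact order $q$ there. For large $|K|$ of the appropriate sign, we obtain $|1/S(i\theta)|\ge1+\theta^q$ on $[-\pi,\pi]$. In particular, $\sigma$ has no root on the unit circle. As $\theta S(i\theta)$ is $2\pi$-periodic, $|S(i\theta)|<1$ for all $\theta\neq0$. Thus $d_0=q$ and $\nu=q/(q-p+1)$.

By Dahlquist's theorem [3], an A-stable LMM of order two has error constant $\xi_2\le-1/12$. Hence $|S(i\theta)|>1$ for small $\theta\ne0$. ∎

## 4. Error analysis

We state the theorems in Section 4.1, illustrate the two mechanisms of collapse in Section 4.2, and give the proofs in Section 4.3.

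Let $d=\max d_l$ if $\nu>0$, and $d=2$ if $\nu=0$. We fix integers

$$
r=p+d,\qquad s\ge2r+D+2,\qquad \ell=\lceil s/2\rceil .
$$

Then $s>\ell+r+D/2$, so $H^s\subset C^{\ell+r}$. We also set $\omega_*=1-1/S_\infty$.

### 4.1. Main results

The first theorem shows that the later generations inherit the regularity of the target.

**Theorem 1.** *Let $\|f\|_s\le Q$ and $\|e_n\|_s\le\varepsilon$. There are $h_0,\tau_0,C_1,C>0$ such that, for $0<h<h_0$,*

$$
\|f_n\|_s\le C,\qquad \|f_n-f\|_0\le C(h^p+\varepsilon)\min\{n,1/\omega\} \tag{8}
$$

*in each of the following cases:*

- *(a) $\nu>0$, $\varepsilon\le h^\nu$ and $n\le\tau_0h^{-\nu}$;*
- *(b) $\nu>0$, $\omega\ge C_1h^\nu$, $\varepsilon\le\omega$ and $n$ is arbitrary;*
- *(c) $\nu=0$, $\omega>\omega_*$, $\varepsilon\le1$ and $n$ is arbitrary.*

*The constants depend on $\omega$ only in case (c).*

Neither $\nu$ nor $\omega_*$ can be improved, even for exact training and a fixed smooth target.

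**Theorem 2.** *For each LMM there is a $C^\infty$ field $f$ on $\mathbb T^5$ with the following property. Let $c_1=1/2$ if $\nu>0$, and let $c_1\in(0,\omega_*)$ if $\nu=0$. Suppose that $e_n=0$ and $0\le\omega\le c_1h^\nu$. Then, for every $Q$ and all sufficiently small $h$,*

$$
\operatorname{Lip}(f_n)>Q\quad\text{for some } n\le h^{-\nu}\log^2(1/h).
$$

If $\nu<p$, regularity can therefore be lost long before the bias $nh^p$ reaches order one. If $\nu=p$, the bias has time to accumulate, and it obeys the equation

$$
\partial_\tau u=\xi_p(u\cdot\nabla)^pu,\qquad u(0)=f. \tag{9}
$$

By a solution on $[0,\tau]$ we mean one that is bounded in $H^s$ and Lipschitz in time with values in $L^2$.

**Theorem 3.** *Let $\nu=p$ and $f\in H^s$. Equation (9) has a unique solution on a maximal interval $[0,\tau_*)$, where $0<\tau_*\le\infty$. Let $\omega=0$ and $\|e_n\|_s\le\varepsilon=o(h^p)$. Then, as $h\to0$,*

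$$
\max_{nh^p\le\tau}\|f_n-u(nh^p)\|_0=\mathcal O(h+\varepsilon h^{-p})\quad\text{if }\tau<\tau_*,
$$

$$
\max_{nh^p\le\tau}\|f_n\|_s\to\infty\quad\text{if }\tau>\tau_* .
$$

Thus the model remains regular for asymptotically $\tau_*h^{-p}$ generations. The time $\tau_*$ is often finite.

**Corollary 1.** *Under the conditions of Theorem 3, suppose that $f(x_0)=0$ and that $f'(x_0)$ has an eigenvalue $\lambda$ with $\xi_p\lambda^p>0$. Then*

$$
\tau_*\le 1/(p\,\xi_p\lambda^p).
$$

*For $p=1$, equation (9) is the inviscid Burgers system, and for every $f\in H^s$,*

$$
\tau_*=\inf\{\tau>0:\det(I-\xi_1\tau f'(x))=0\text{ for some }x\}.
$$

The errors $e_n$ are measured in $H^s$ only in order to propagate regularity. Suppose instead that the networks are assumed to be bounded in $C^{\ell+r}$, in the manner of [14]. The proof below and Proposition 1 then give the first estimate of Theorem 3 under the condition $\mathcal L(f_{n+1};f_n)\le\varepsilon^2$.

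### 4.2. The two mechanisms of collapse

**Example 1.** For $f=(1,b(x_1))$, the map $\mathcal T_h$ multiplies the Fourier coefficient $\hat b(k)$ by $S(ihk)$. If $S_\infty>1$, some modes with $k\sim1/h$ grow geometrically. Analyticity of the target does not prevent this: for $\hat b(k)=e^{-|k|}$, these modes are large after $\mathcal O(1/h)$ generations.

**Example 2.** Let $f=(1,-\sin x_2,\,b(x_1)\sin x_2)$. In the linearization along the orbit $x_2=x_3=0$, the multiplier is $S(i\theta-h)$ with $\theta=hk$; see (15). Transverse contraction has moved the argument off the imaginary axis. For the third-order Adams–Bashforth method, this produces a gain $\frac98h\theta^2$ against a damping of order $\theta^4$. At a suitable $\theta\sim h^{1/2}$, the net growth per generation is of order $h^2$, although the bias is of order $h^3$.

### 4.3. Proofs

We first expand and bound a linear operator that describes variations of $\mathcal T_h$. Next we show that the same operator controls the high derivatives of $\mathcal T_hf$. Theorems 1 and 3 follow from these estimates. Theorem 2 comes from an exact computation along a periodic orbit.

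Let $f$ and two square-matrix functions $A,B$ be bounded by $Q$ in $C^r(\mathbb T^D)$. For a matrix function $U$ of compatible size, define

$$
\begin{aligned}
&\dot R=(B\circ\phi_t)R,\quad R(0)=I,\\
&\dot V=(A\circ\phi_t)V+(U\circ\phi_t)R,\quad V(0)=0,\\
&L_hU=\int\kappa(t)\dot V(th)\,dt .
\end{aligned} \tag{10}
$$

Fix any inner product on the matrices, and regard $L_h$ as an operator on the corresponding complex $L^2$ space. Put $\Delta(t)=(\det\phi_t')^{1/2}$. The maps $U\mapsto\Delta(t)\,U\circ\phi_t$ form a strongly continuous unitary group. By Stone's theorem [10], this group is $e^{it\Omega}$ for a self-adjoint operator $\Omega$.

**Lemma 1.** *For small $h$, we have in operator norm*

$$
L_h=S(ih\Omega)+\sum_{1\le a+b<p}h^{a+b}C_{ab}\,\psi_{ab}(ih\Omega)+\mathcal O(h^p),\qquad \psi_{ab}(z)=\partial_z^a\frac{S(z)-1}{z^b}, \tag{11}
$$

*where $a,b\geq0$ are integers. The $\psi_{ab}$ are bounded on the imaginary axis. The $C_{ab}$ act pointwise in $x$, and $|\mathbf D^jC_{ab}|\le C$ for $j\le d/2+2$.*

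*Proof.* Let $\dot Y=(A\circ\phi_t)Y$ and $Y(0)=I$. Variation of constants gives

$$
\dot V(t)=P(t)e^{it\Omega}U+\int_0^t\tilde P(t,v)e^{iv\Omega}U\,dv,
$$

where

$$
P(t)X=\Delta(t)^{-1}XR(t),\qquad \tilde P(t,v)X=\Delta(v)^{-1}\dot Y(t)Y(v)^{-1}XR(v).
$$

Expand $P$ in $t$ to degree $p-1$, and expand $\tilde P$ in $(v,t-v)$ to degree $p-2$ (an empty expansion if $p=1$). The coefficients are polynomials in $\mathbf D^jA$, $\mathbf D^jB$ and $\mathbf D^j\operatorname{div}f$ with $j\le p-2$, so they have the stated regularity. The remainder in $\dot V(t)$ has norm at most $C|t|^pe^{C|t|}\|U\|$. It contributes $\mathcal O(h^p)$ to $L_h$ once $Ch\le\gamma_0$.

The term $P(0)=I$ gives $S(ih\Omega)$. For the other terms we use the spectral theorem, together with $\int\kappa(t)t^ae^{tz}dt=S^{(a)}(z)$ and, for $1\le b<p$,

$$
\int\kappa(t)\int_0^t\frac{v^a(t-v)^{b-1}}{(b-1)!}e^{vz}dv\,dt
=\partial_z^a\int\kappa(t)\,z^{-b}\Big(e^{tz}-\sum_{j<b}\frac{(tz)^j}{j!}\Big)dt=\psi_{ab}(z).
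$$

The last equality holds because $\int\kappa=1$ and the moments of orders $1,\dots,p-1$ vanish. These integrals also show that $\psi_{ab}$ is bounded on the imaginary axis. ∎

The sum in (11) is in general only $\mathcal O(h)$. The next lemma absorbs most of it into the damping of the leading term. From now on,

$$
\Gamma_h=1+Ch^\nu\ \text{ if }\nu>0,\qquad \Gamma_h=S_\infty+Ch\ \text{ if }\nu=0 .
$$

**Lemma 2.** *For small $h$, we have $\|L_h\|\le\Gamma_h$.*

*Proof.* For $\nu=0$ this follows directly from (11). Let $\nu>0$, and put $W(\theta)=w(\theta)+Kh^\nu$ with $K\ge1$.

We first show that for every $\delta>0$ one can choose $K$ such that, for small $h$,

$$
h^{a+b}|\psi_{ab}(i\theta)|\le\delta\,W(\theta)\qquad(\theta\in\mathbb R). \tag{12}
$$

Outside fixed neighborhoods of the $\theta_l$, the left side is $\mathcal O(h)$ and $w\ge c$. Near $\theta_l$, write $\vartheta=\theta-\theta_l$ and $j=a+b$. If $j\ge m_l$, the left side is $\mathcal O(h^{m_l})=\mathcal O(h^\nu)$. If $j<m_l$, it is $\mathcal O(h^j|\vartheta|^{m_l-j})$, and Young's inequality gives, for any $\delta'>0$,

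$$
h^j|\vartheta|^{m_l-j}\le\delta'|\vartheta|^{d_l}+C_{\delta'}h^{jd_l/(d_l-m_l+j)} .
$$

The last exponent is nondecreasing in $j$ and equals $\nu_l$ at $j=1$. Since $w\asymp|\vartheta|^{d_l}$, this proves (12).

Next, let $Z=W(h\Omega)^{1/2}$. We claim that

$$
\|Z^{-1}C_{ab}Z\|\le C,\quad\text{with } C \text{ independent of } h \text{ and } K. \tag{13}
$$

We have $w(\theta)\asymp\min\{1,\min_l|\theta-\theta_l|^{d_l}\}$ and $h^{d_l}\le h^\nu$. Therefore

$$
W(h\eta)\le C(1+|\eta-\eta'|)^d\,W(h\eta')\qquad(\eta,\eta'\in\mathbb R).
$$

Let $\Pi_j$ be the spectral projection of $\Omega$ for $[j-\frac12,j+\frac12)$, and set $X=\Pi_jC_{ab}\Pi_k$. Differentiating the identity $e^{it\Omega}C_{ab}e^{-it\Omega}=C_{ab}\circ\phi_t$ gives

$$
\|\Pi_j(\mathbf DC_{ab})\Pi_k\|=\|\Omega X-X\Omega\|\ge(|j-k|-1)\|X\| .
$$

Applying this argument $d/2+2$ times, we obtain $\|X\|\le C(1+|j-k|)^{-d/2-2}$. Hence

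$$
\|\Pi_jZ^{-1}C_{ab}Z\Pi_k\|\le C(1+|j-k|)^{-2},
$$

and Schur's test yields (13).

By (12) and (13), the sum in (11) equals $ZEZ$ for an operator $E$ with $\|E\|\le C\delta$. Choose $\delta$ so that $\|E\|\le1/4$, then choose $K$ as in (12), and finally take $h$ so small that $\|Z\|^2\le2$. The contraction $S(ih\Omega)$ commutes with $Z$, so

$$
\begin{aligned}
\|(S(ih\Omega)+ZEZ)U\|^2&\le\|U\|^2-\langle w(h\Omega)U,U\rangle+\big(\tfrac12+\tfrac18\big)\|ZU\|^2\\
&\le(1+Kh^\nu)\|U\|^2 .
\end{aligned}
$$

The remainder in (11) is $\mathcal O(h^\nu)$ because $\nu\le p$. ∎

We now return to the nonlinear map.

**Lemma 3.** *Let $f,g$ be bounded by $Q$ in $C^{\ell+r}$. For $h<h_0(Q)$,*

$$
\|\mathcal T_hg-\mathcal T_hf\|_0\le\Gamma_h\|g-f\|_0,\qquad \|\mathcal T_hf\|_s\le\Gamma_h\|f\|_s+Ch^p. \tag{14}
$$

*The constants do not depend on $\|f\|_s$.*

*Proof.* Let $f^v=f+v(g-f)$ for $0\le v\le1$. The variation $V=\partial_v\phi_{t,f^v}$ solves (10) along the flow of $f^v$, with $A=(f^v)'$, $B=0$ and $U=g-f$. Thus $\partial_v\mathcal T_hf^v=L_h(g-f)$, and Lemma 2 gives the first estimate.

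For the second estimate we may assume that $f$ is smooth, by mollification, the first estimate and weak lower semicontinuity.

Let $\mathbf m(\eta)$ be the column of monomials $\eta^\gamma$ with $1\le|\gamma|\le s$, grouped into blocks by degree. For a polynomial field $q$ with $q(0)=0$ and degree at most $s$, define a matrix $[q]$ by

$$
\mathbf m'(\eta)q(\eta)=[q]\,\mathbf m(\eta)+\mathcal O(|\eta|^{s+1}).
$$

The part of $q$ of degree $j$ contributes only to the $(j-1)$st block superdiagonal. We denote the first block row of a matrix $X$ by $X_1$, and identify it with the polynomial field having these coefficients. Then $[q]_1=q$.

Let $J(x)$ be the matrix associated with the Taylor polynomial of $f(x+\eta)-f(x)$. Define $\Psi$ by

$$
\mathbf m\big(\phi_t(x+\eta)-\phi_t(x)\big)=\Psi(t,x)\,\mathbf m(\eta)+\mathcal O(|\eta|^{s+1}).
$$

The chain rule gives $\dot\Psi=(J\circ\phi_t)\Psi$ and $\Psi(0)=I$. Moreover, $\dot\Psi_1$ lists the derivatives $\partial^\gamma(f\circ\phi_t)/\gamma!$ for $1\le|\gamma|\le s$.

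Split $J=A+U$, where $A$ comes from the degrees $1,\dots,\ell$ and $U$ from the degrees $\ell+1,\dots,s$. Then $A$ is bounded in $C^r$ in terms of $Q$. The matrix $U$ lies in the space $\mathcal I$ of matrices supported on the block superdiagonals of index at least $\ell$. This space is a two-sided ideal in the block upper triangular matrices, and $\mathcal I^2=0$ because $2\ell\ge s$. Consequently,

$$
\Psi=R+V,\qquad V\in\mathcal I,
$$

where $R,V$ solve (10) with $B=A$. In particular, the exponential growth rate of $\dot\Psi$ depends only on $Q$. We may therefore differentiate (4) under the integral $s$ times for $h<h_0(Q)$.

The derivatives $\partial^\gamma\mathcal T_hf/\gamma!$ with $1\le|\gamma|\le s$ thus form the first block row of

$$
\int\kappa(t)\dot R(th)\,dt+L_hU=A+L_hU+\mathcal O(h^p).
$$

Here we used the vanishing moments of $\kappa$ and the bound $|\partial_t^{p+1}R|\le Ce^{C|t|}$.

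We apply Lemma 2 with the inner product defined by

$$
|X|^2=|X_1|_F^2+|X-[X_1]|_F^2,
$$

where $|\cdot|_F$ is the Frobenius norm. Since $U=[U_1]$, we obtain $\|(L_hU)_1\|_0\le\Gamma_h\|U_1\|_0$. The rows $A_1$ and $(L_hU)_1$ occupy disjoint degrees, and $\mathcal T_hf=f+\mathcal O(h^p)$. Hence

$$
\|\mathcal T_hf\|_s\le\big(\|f\|_\ell^2+\Gamma_h^2\|U_1\|_0^2\big)^{1/2}+Ch^p\le\Gamma_h\|f\|_s+Ch^p. \qquad ∎
$$

**Proof of Theorem 1.** Let $\nu>0$ and $\bar Q=Q+2$. By Lemma 3 and Sobolev embedding, $\|\mathcal T_hg\|_s\le\|g\|_s+C_1h^\nu$ whenever $\|g\|_s\le\bar Q$. As long as $\|f_n\|_s\le\bar Q$, we therefore have

$$
\|f_{n+1}\|_s\le(1-\omega)\|f_n\|_s+\omega Q+C_1h^\nu+\varepsilon .
$$

In case (a), induction gives $\|f_n\|_s\le Q+n(C_1+1)h^\nu\le\bar Q$ with $\tau_0=2/(C_1+1)$. In case (b), the right side is at most $(1-\omega)\bar Q+\omega(Q+2)=\bar Q$.

In case (c), we have $(1-\omega)S_\infty<1$, and we take

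$$
\bar Q=\frac{S_\infty Q+2}{1-(1-\omega)S_\infty}.
$$

For small $h$, Lemma 3 gives $\|\mathcal T_hg\|_s\le S_\infty\|g\|_s+1$ on the ball of radius $\bar Q$. This ball is therefore preserved by (6).

In all three cases, (5) now gives

$$
\|f_{n+1}-f\|_0\le(1-\omega)\|f_n-f\|_0+Ch^p+\varepsilon,
$$

and summation proves (8). ∎

**Proof of Theorem 2.** Near a coordinate circle in $\mathbb T^5$, use coordinates $(x,y_1,y_2)\in\mathbb T\times\mathbb C^2$. We say that a $C^1$ field has *type* $(\lambda,\mu,b)$ if it has the form

$$
\dot x=1,\qquad \dot y_1=\lambda y_1+o(|y|),\qquad \dot y_2=b(x)y_1+\mu y_2+o(|y|).
$$

Let $\hat b(k)=\exp(-\log^{3/2}(1+|k|))$, so that $b\in C^\infty(\mathbb T;\mathbb C)$. We take for $f$ a smooth field of type $(\lambda,\mu,b)$, obtained with a cutoff in $y$. The numbers $\lambda,\mu\in\mathbb C$ will be chosen depending only on the LMM.

Suppose, for a contradiction, that along a sequence $h\to0$ we have $\operatorname{Lip}(f_n)\le Q$ for all $n\le N=\lfloor h^{-\nu}\log^2(1/h)\rfloor$.

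If $hQ\le\gamma_0$, formula (4) can be differentiated once under the integral. Consider the variational equation along the orbit $y=0$ with $y_1(0)=1$ and $y_2(0)=0$. Then $y_1=e^{\lambda t}$, and the mode $e^{ikx}$ of $b$ contributes

$$
e^{ikx}\,\frac{e^{(ik+\lambda)t}-e^{\mu t}}{ik+\lambda-\mu}
$$

to $y_2$. It follows that $\mathcal T_h$ maps type $(\lambda,\mu,b)$ to type $(\lambda S(h\lambda),\mu S(h\mu),b^+)$, where $\hat b^+(k)=G(k,\lambda,\mu)\hat b(k)$ and

$$
G(k,\lambda,\mu)=\frac{(ik+\lambda)S(ihk+h\lambda)-\mu S(h\mu)}{ik+\lambda-\mu}. \tag{15}
$$

The quotient is extended by continuity where its denominator vanishes. Thus every $f_n$ with $n\le N$ has a type $(\lambda_n,\mu_n,b_n)$, with all three entries bounded by $Q$.

*The case $\nu=p$.* Choose $\mu=0$ and $\xi_p\lambda^p=1$. The ratios $v_n=\lambda_n/\lambda$ satisfy

$$
v_{n+1}=v_n+h^p\big(v_n^{p+1}-\bar\omega(v_n-1)\big)+\mathcal O(h^{p+1}),\qquad \bar\omega=\omega h^{-p}\le\tfrac12 .
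$$

This is a perturbed Euler scheme for $v'=v^{p+1}-\bar\omega(v-1)$, $v(0)=1$. The solution satisfies $v'\ge v^2/2$, so it reaches $Q/|\lambda|+1$ before time $2$. The scheme converges up to that point, uniformly in $\bar\omega$. This contradicts $|v_n|\le Q/|\lambda|$.

*The case $\nu<p$.* Now $\lambda_n-\lambda$ and $\mu_n-\mu$ are $\mathcal O(Nh^p)=o(1)$, and a parameter that is initially zero remains zero. We will choose $\lambda$, $\mu$ and an integer $k=\mathcal O(1/h)$ such that $G_n=G(k,\lambda_n,\mu_n)$ satisfies

$$
(1-\omega)|G_0|\ge1+ch^\nu,\qquad \max_{n\le N}|G_n-G_0|=o(h^\nu). \tag{16}
$$

If $\nu=0$, take $\lambda=\mu=0$ and let $hk$ tend to a maximum point of $|S(i\theta)|$. Then $G_n=S(ihk)$, and (16) follows from $(1-c_1)S_\infty>1$.

If $\nu>0$, pick $l$ with $\nu_l=\nu$, and write $m=m_l$ and $\vartheta=hk-\theta_l$. For the first part of (16) it suffices to achieve $|G_0|\ge1+h^\nu$. There are three possibilities.

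1. Suppose $S(i\theta_l)\ne1$, so that $\theta_l\ne0$ and $\nu=1$. Take $\lambda=0$ and $|\vartheta|\le h$. Then
$$
G_n=S(ihk)+h\mu_n\frac{S(i\theta_l)-1}{i\theta_l}+\mathcal O(h^2),\qquad |S(ihk)|=1-\mathcal O(h^2).
$$
The choice $\mu=2i\theta_lS(i\theta_l)/(S(i\theta_l)-1)$ gives both parts of (16).

2. Suppose $S(z)=1+a_l(z-i\theta_l)^m+\cdots$ with $a_l\neq0$ and $d_l=m$, so that $\nu=m$. Take $\mu=0$ and $|\vartheta|\le h$. Then
$$
\log|G_0|=h^m\operatorname{Re}\big(a_l(\lambda+i\vartheta/h)^m\big)+\mathcal O(h^{m+1}).
$$
We choose $\lambda$ with $a_l\lambda^m$ large and positive.

3. Suppose $S$ has the same expansion and $d_l>m$. Take $\mu=0$ and $\vartheta=h^{1/(d_l-m+1)}+\mathcal O(h)$. Since $h=o(\vartheta)$,
$$
\log|G_0|\ge-C\vartheta^{d_l}+h\vartheta^{m-1}\big(\operatorname{Re}(m\,a_l\,i^{m-1}\lambda)+o(1)\big),
$$
with $C$ independent of $\lambda$. Both $\vartheta^{d_l}$ and $h\vartheta^{m-1}$ are asymptotic to $h^\nu$. We choose $\lambda$ so that the real part exceeds $C+2$.

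In the last two cases, $G_n=S(ihk+h\lambda_n)$. Within distance $\mathcal O(h)$ of $ihk$ we have $S'=\mathcal O((|\vartheta|+h)^{m-1})=\mathcal O(h^{\nu-1})$, which gives the second part of (16).

It remains to derive growth from (16). Write $\hat b_n=\hat b_n(k)$. By (6),

$$
\hat b_{n+1}=(1-\omega)G_n\hat b_n+\omega G_0\hat b_0 .
$$

Set $b_*=\omega G_0\hat b_0/(1-(1-\omega)G_0)$ and $z_n=\hat b_n-b_*$. Then

$$
z_{n+1}=(1-\omega)\big(G_nz_n+(G_n-G_0)b_*\big),\qquad z_0=\frac{(1-G_0)\,\hat b_0}{1-G_0+\omega G_0}.
$$

Since $|1-G_0|\ge ch^\nu$ and $\omega|G_0|\le Ch^\nu$, we have $|\hat b_0|+|b_*|\le C|z_0|$. Induction using (16) gives $|z_n|\ge(1+ch^\nu/2)^n|z_0|$. Hence, for small $h$ and some $c'>0$,

$$
|\hat b_N|\ge\exp\big(c'\log^2(1/h)-C\log^{3/2}(1/h)\big)\to\infty,
$$

which contradicts $|\hat b_N|\le Q$. ∎

**Proof of Theorem 3.** Write $\mathcal N(g)=\xi_p(g\cdot\nabla)^pg$.

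We begin with a compactness argument. Suppose that, along a sequence $h\to0$, the $f_n$ with $nh^p\le\tau$ are bounded in $H^s$. By (5),

$$
f_{n+1}-f_n=h^p\mathcal N(f_n)+\mathcal O(h^{p+1}+\varepsilon).
$$

The piecewise linear interpolants with nodes $nh^p$ are thus bounded in $H^s$ and uniformly Lipschitz in $L^2$. By interpolation and the Arzelà–Ascoli theorem, a subsequence converges in $C([0,\tau'];C^p)$ for every $\tau'<\tau$. Summing the last display and passing to the limit gives a solution of (9) on $[0,\tau']$.

Together with Theorem 1(a), this proves local existence. Let $\tau_*$ be the supremum of the existence times. The same argument shows that no such bounded sequence exists for $\tau>\tau_*$, which is the last assertion of the theorem.

Now let $u$ be any solution on $[0,\tau]$. It is bounded in $C^{2p}$, so $\partial_\tau u$ is bounded in $C^p$ and $\mathcal N(u)$ is Lipschitz in time in the sup-norm. With $u_n=u(nh^p)$, formula (5) gives

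$$
u_{n+1}=\mathcal T_hu_n+\mathcal O(h^{p+1}).
$$

Put $Q=1+\sup_{[0,\tau]}\|u\|_{C^{\ell+r}}$. Assume that $nh^p\le\tau$ and that $\|f_j\|_{C^{\ell+r}}\le Q$ for $j<n$. Since $\Gamma_h=1+Ch^p$, the estimates (14) and the discrete Gronwall inequality give

$$
\|f_n\|_s\le C_\tau,\qquad \|f_n-u_n\|_0\le C_\tau(h+\varepsilon h^{-p}).
$$

As $s>\ell+r+D/2$, interpolation yields $\|f_n-u_n\|_{C^{\ell+r}}\le1$ for small $h$, uniformly in $n$. This closes the induction and proves the error estimate. Every solution is therefore the limit of the same sequence, which proves uniqueness. ∎

**Proof of Corollary 1.** At each point, $\mathcal N(u)$ is a bounded matrix times $u$. Hence $u(\tau,x_0)$ remains zero. At a zero of $u$, the Jacobian of $\mathcal N(u)$ is $\xi_p(u')^{p+1}$, so $A(\tau)=u'(\tau,x_0)$ solves $\dot A=\xi_pA^{p+1}$. This equation preserves the space of matrices with a given eigenvector. The corresponding eigenvalue is

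$$
\lambda(\tau)=\lambda\,(1-p\,\xi_p\lambda^p\tau)^{-1/p},
$$

which gives the bound on $\tau_*$.

For $p=1$, the method of characteristics gives $u(\tau,x-\xi_1\tau f(x))=f(x)$. This defines an $H^s$ solution until $I-\xi_1\tau f'$ first becomes singular. At that time the gradient $f'(I-\xi_1\tau f')^{-1}$ becomes unbounded. ∎

## 5. Examples

### 5.1. Standard schemes

Let $X=1-\cos\theta$. The table covers two symmetric schemes and the AB, BDF and AM schemes tested in [14]. The exception is the trapezoidal rule AM1, which is excluded because $\sigma(-1)=0$.

| Scheme | $p$ | Symbol | $\nu$ |
|---|---|---|---|
| AB1, BDF1 | 1 | $\lvert S(i\theta)\rvert^2=2X/\theta^2$ | 1 |
| AB2 | 2 | $\lvert S(i\theta)\rvert^2=2X/\big(\theta^2(1+\frac32X)\big)$ | 2 |
| Central difference | 2 | $S(i\theta)=\sin\theta/\theta$ | 2 |
| BDF2 | 2 | $\lvert S(i\theta)\rvert^2=X(2+3X)/\theta^2$ | 0 |
| AB3 | 3 | $\lvert S(i\theta)\rvert^2=2X/\big(\theta^2(1-\frac16X+\frac{115}{36}X^2)\big)$ | 2 |
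| BDF3 | 3 | $\lvert S(i\pi)\rvert=20/(3\pi)$ | 0 |
| AM2 | 3 | $\lvert S(i\pi)\rvert=6/\pi$ | 0 |
| Milne–Simpson | 4 | $S(i\theta)=3\sin\theta/\big(\theta(2+\cos\theta)\big)$ | 4 |

For AB3, the inequality $\theta^2\ge2X(1+X/6)$ gives $|S(i\theta)|^{-2}\ge1+\frac{19}6X^2$. Hence $0$ is the only zero of $w$, and $d_0=4$. So AB3 has the same retraining exponent as AB2, despite its higher order.

For BDF2, the displayed formula gives $S_\infty\approx1.49$ and $\omega_*\approx0.33$. This scheme is stable for a single discovery [5]. Under retraining, about one third of the data must be true to guarantee regularity, however small $h$ is. For the central difference, which has the same order, a fraction $\mathcal O(h^2)$ suffices.

### 5.2. Lorenz system

Consider the Lorenz system of [14], cut off outside a large ball. Its Jacobian at the origin has the eigenvalue $\lambda=-(11+\sqrt{1201})/2$. For AB2 we have $\xi_2=5/12$, and Corollary 1 gives

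$$
\tau_*\le\frac{6}{5\lambda^2}\approx2.3\times10^{-3}.
$$

At the step $h=0.008$ used in [14], the asymptotic lifetime $\tau_*h^{-2}$ is at most $36$ generations.

## 6. Summary

The behavior of multistep discovery under retraining is determined by the exponent $\nu$, which is read off from the generating function of the IMDE. It gives the sharp order of the number of regular generations and of the weight of true data that prevents collapse. When $\nu=p$, the accumulated bias follows the nonlinear equation (9).

The analysis uses periodic fields and a loss over the whole phase space, and it takes the size of the training errors as an input. Theorem 2 concerns exact training. A regularized network may suppress the growing modes at the cost of a nonzero loss, and we have not quantified this trade-off.
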